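\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newcommand{\MMS}{\mathsf{MMS}}

\title{Deterministic Online MMS for Chores with Two Known Costs:\\
The Tight Two-Agent Ratio $17/11$ and Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible chores arrive one at a time, and a deterministic algorithm must assign each of them
on arrival. Costs are additive, and every agent has her own two positive cost values. For two
agents whose values are known in advance, Wang and Wei showed that the best approximation of the
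minimax share (MMS) lies between $\frac32$ and $\frac53$. We prove that it is exactly
$\frac{17}{11}$. For many agents the problem is strictly harder: we give a lower bound that tends
to $\frac{3+2\sqrt6}{5}>1.579$ as the number of agents grows. On the positive side, $2$-MMS is
achievable for any number of agents, even when the values are unknown, which improves the earlier
ratio $2+\sqrt3$. With known values, it can be combined with a $2$-approximation of envy-freeness
up to one chore (EF1), and this EF1 factor is optimal for every number of agents. With unknown
values and at least twelve agents, no MMS ratio below $\frac53$ is possible.
\end{abstract}

\section{Introduction}

Tasks such as repair calls and review requests often have to be handed out before anyone knows
what will be requested next. With arbitrary additive costs, a deterministic algorithm can promise
almost nothing in this situation. No approximation of EF1 is possible, even with three cost
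values~\cite{WW}, and the trivial MMS ratio $n$ for $n$ agents cannot be improved~\cite{STWZ,SS}.
Constant guarantees for both notions are known for two agents if each of them only distinguishes
light chores from heavy ones~\cite{WW}. This leads to the following problem.

(\textit{Online Allocation of Bi-valued Chores})
Each of $n$ agents has two cost values. A stream of chores of unknown length is presented. When a
chore appears, we learn what it costs each agent, and we must assign it permanently. The
allocation should be fair after every assignment.

Wang and Wei~\cite{WW} gave a two-agent algorithm that is $2$-EF1 and $\frac53$-MMS. They showed
that the EF1 factor is optimal and that no MMS ratio below $\frac32$ is possible, and they asked
what happens with more agents. Song, Tao, Wang and Zhang~\cite{STWZ} later obtained
$(2+\sqrt3)$-MMS for any number of agents. We know of no earlier MMS lower bound above $\frac32$
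for bi-valued costs. Our question is:
\begin{quote}
\textit{How far can the deterministic guarantees for bi-valued chores be improved, and does the
answer depend on the number of agents?}
\end{quote}

\subsection{Our Contributions}

We distinguish \emph{known} values, where the algorithm receives each agent's two values in
advance, from \emph{unknown} values, where it only sees the costs of arrived chores. The algorithm
of~\cite{WW} uses known values, and that of~\cite{STWZ} does not need them.
Table~\ref{tab:summary} lists our results. All of them concern deterministic algorithms.

\begin{table}[t]
\centering
\begin{tabular}{c|c|c|c|c|c}
\toprule
Values & Agents & Fairness & Earlier bounds & LB & UB\\
\midrule
Known & $n=2$ & MMS & $[\frac32,\frac53]$ &
 $\frac{17}{11}$ (Thm~\ref{thm:two-lb}) & $\frac{17}{11}$ (Thm~\ref{thm:two-ub})\\[3pt]
Known & $n\to\infty$ & MMS & $[\frac32,2+\sqrt3]$ &
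 $\frac{3+2\sqrt6}{5}$ (Thm~\ref{thm:many-lb}) & $2$ (Thm~\ref{thm:many-ub})\\[3pt]
Known & $n\ge2$ & EF1 & $2$ for $n=2$ &
 $2$ (Prop~\ref{prop:ef1-lb}) & $2$ (Thm~\ref{thm:many-ub})\\[3pt]
Unknown & $n\ge12$ & MMS & $[\frac32,2+\sqrt3]$ &
 $\frac53$ (Prop~\ref{prop:unknown-lb}) & $2$ (Thm~\ref{thm:unknown-ub})\\
\bottomrule
\end{tabular}
\caption{Additive personalized bi-valued costs. LB: lower bound. UB: upper bound. The upper bounds
in the last three rows hold for every $n\ge2$.}
\label{tab:summary}
\end{table}

\begin{itemize}[leftmargin=*]
\item For two agents with known values, the optimal MMS ratio is $\frac{17}{11}\approx1.545$, so
neither end of the interval in~\cite{WW} is the answer. The lower bound uses the costs $1$ and
$11$ and at most thirteen chores. The Window Algorithm matches it for all pairs of values.

\item For many agents, the ratio $\frac{17}{11}$ is out of reach, even if everyone has the same
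two known values. Our lower bound is $\frac{104}{67}>1.552$ for eight agents, and it tends to
$\frac{3+2\sqrt6}{5}>1.579$.

\item For any number of agents with known values, the Level Algorithm is simultaneously $2$-EF1
and $2$-MMS. The EF1 factor is optimal for every $n\ge2$. This answers the EF1 part of the
question of~\cite{WW} for chores.

\item With unknown values, $2$-MMS is still achievable for every $n$, and no ratio below
$\frac53$ is achievable for $n\ge12$.
\end{itemize}
We do not determine the optimal MMS ratio for $n\ge3$ or for unknown values.

\subsection{Related Work}

\paragraph{Online Fair Allocation.}
The closest papers are~\cite{WW} and~\cite{STWZ}. The EF1 lower bound of~\cite{WW} begins with two
chores which force one agent to hold a heavy chore that the other agent considers light. We
borrow this opening for our MMS lower bounds with known values, and Proposition~\ref{prop:ef1-lb}
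is their instance with the second agent replicated. Our Level Procedure serves the same purpose as
their two-agent cycle-breaking routines. The algorithm of~\cite{STWZ} is also a generalization of
round robin, but it keeps a numerical pressure for each agent and value, whereas we keep a single
ordered list. For goods with two values per agent, Amanatidis et al.~\cite{ALMT} use priority
levels to obtain the tight MMS ratio $\frac{1}{2n-1}$. Other work gives the algorithm the total
costs~\cite{ZBW,CT} or a buffer~\cite{AGMP}.

\paragraph{Online Scheduling.}
For identical agents, approximating MMS is online makespan minimization. The classical sequence of
$n$ unit jobs followed by a job of size $2$ gives the bound $\frac32$ for every $n\ge2$;
see~\cite{FKT}. Releasing many small jobs and then several large ones, and adding up the
resulting load constraints, is a standard technique; see, for example,~\cite{EOW}. We use it in
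Theorem~\ref{thm:many-lb}, after first splitting the agents into two groups that disagree about
the past.

\paragraph{Offline Fair Allocation.}
The maximin share is due to Budish~\cite{Budish}, and its version for chores was studied by Aziz
et al.~\cite{ARSW}. For two additive agents, cut-and-choose gives an exact MMS allocation, so the
factor $\frac{17}{11}$ is caused entirely by online arrival. For exact offline MMS allocations
with personalized bi-valued costs and more agents, see Zhang~\cite{Zhang}.

\section{Preliminaries}

Let $N=\{1,\dots,n\}$ with $n\ge2$. Chore $e_k$ arrives in round $k$, and
$T^k=\{e_1,\dots,e_k\}$. Agent $i$ has an additive cost function with $c_i(e)\in\{a_i,b_i\}$,
where $0<a_i<b_i$. A value need not occur, so agents with a single value are included. A chore is
\emph{light} for $i$ if it costs her $a_i$ and \emph{heavy} otherwise. If $h_i(S)$ is the number
of chores in $S$ that are heavy for $i$, then
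\begin{equation}\label{eq:cost}
c_i(S)=a_i|S|+(b_i-a_i)\,h_i(S).
\end{equation}
The allocation after round $k$ is a partition $(A_1,\dots,A_n)$ of $T^k$. No chore may be
discarded.

\begin{definition}[Envy-freeness up to One Chore]
An allocation is $\alpha$-EF1 if for all agents $i,j$ with $A_i\ne\emptyset$, some $e\in A_i$
satisfies $c_i(A_i\setminus\{e\})\le\alpha\, c_i(A_j)$.
\end{definition}

\begin{definition}[Minimax Share Fairness]
After round $k$, the share $\MMS_i$ is the minimum of $\max_j c_i(B_j)$ over all partitions
$(B_1,\dots,B_n)$ of $T^k$. The \emph{ratio} of agent $i$ is $c_i(A_i)/\MMS_i$. An allocation is
$\alpha$-MMS if all ratios are at most $\alpha$.
\end{definition}

By averaging and the pigeonhole principle,
\begin{equation}\label{eq:mms}
\MMS_i\ \ge\ \max\Big\{\frac{c_i(T^k)}{n},\ \Big\lceil\frac kn\Big\rceil a_i,\
\Big\lceil\frac{h_i(T^k)}{n}\Big\rceil b_i\Big\}.
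\end{equation}

\paragraph{Deterministic online algorithms.}
An algorithm \emph{guarantees} a property if the property holds after every round of every
instance. The algorithm cannot tell which chore is the last, so it would be equivalent to require
the property only at the end. The values $(a_i,b_i)$ are known, except in
Section~\ref{sec:unknown}. For two agents, we write a chore as the pair $(c_1(e),c_2(e))$.

\paragraph{Example.}
Let both agents have the values $1$ and $3$. Suppose that agent 1 receives $(1,1)$, and agent 2
then receives $(1,3)$ and $(1,1)$. When $(3,1)$ arrives, both shares equal $3$. This chore is
light for agent 2, but giving it to her results in the ratio $\frac53$. Giving it to agent 1
leaves both ratios at $\frac43$.

\section{Allocation of Chores to Two Agents}

\subsection{The Impossibility of Beating \texorpdfstring{$\frac{17}{11}$}{17/11}-MMS}

\begin{theorem}\label{thm:two-lb}
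For two agents, no deterministic online algorithm guarantees $\alpha$-MMS with
$\alpha<\frac{17}{11}$, even if both agents have the known values $1$ and $11$.
\end{theorem}

\begin{proof}
Suppose that such an algorithm exists. Release $e_1=(1,1)$, and call its recipient agent 1. The
chore $e_2=(1,11)$ must go to agent 2, since agent 1 would otherwise have ratio $2$. Then release
$e_3=\dots=e_9=(1,1)$, and let $m=|A_1|$ after round 9. The agents' costs are $m$ and $19-m$.
Since $\MMS_1=5$ and $\frac85>\frac{17}{11}$, we have $m\le7$. In the cases below, every ratio is
written as the recipient's cost over her share.

\textbf{Case 1: $m=7$.} Release $e_{10}=(1,11)$. Agent 1 would have ratio $\frac85$, so agent 2
takes it, and her cost becomes $23$. Release $e_{11}=(11,11)$. Agent 1 now sees one heavy and ten
light chores, and agent 2 sees three heavy and eight light chores. The recipient has ratio
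$\frac{18}{11}$ or $\frac{34}{22}$, respectively.

\textbf{Case 2: $m=6$.} Release $e_{10}=(11,11)$. Agent 1 sees one heavy and nine light chores,
and agent 2 sees two heavy and eight light chores. The recipient has ratio $\frac{17}{11}$ or
$\frac{24}{15}$.

\textbf{Case 3: $m\le5$.} Release $e_{10}=e_{11}=(1,1)$, and let $m'\le7$ be the new size of
$A_1$. Agent 2 has cost $21-m'$ and share $11$, so $m'\ge5$.
\begin{itemize}
\item If $m'\in\{6,7\}$, release $e_{12}=(11,11)$. Agent 1 sees one heavy and eleven light chores,
and agent 2 sees two heavy and ten light chores. The recipient has ratio at least
$\frac{17}{11}$ or at least $\frac{25}{16}$.
\item If $m'=5$, release $e_{12}=(11,1)$. Agent 2 would have ratio $\frac{17}{11}$, so agent 1
takes it, and both agents have cost $16$. Release $e_{13}=(11,11)$. Each agent sees two heavy and
eleven light chores, so the recipient has ratio $\frac{27}{17}$.
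\end{itemize}
Each case ends with a ratio of at least $\frac{17}{11}$, a contradiction.
\end{proof}

\subsection{The Level Procedure}

All our algorithms use the following procedure, so we describe it for any $n$. It maintains a
\emph{list} of the agents and an integer \emph{level} $\ell_i$ for each agent. Levels are
nondecreasing along the list, and any two of them differ by at most $2$.
Algorithm~\ref{alg:level} preserves both properties. It always chooses a recipient from level
$\lambda$ or $\lambda+1$, where $\lambda$ is the lowest level.

\begin{algorithm}[ht]
\caption{Level Procedure (one round)}\label{alg:level}
\KwIn{The current allocation, list and levels, and a new chore $e$}
Let $\lambda=\min_i\ell_i$\;
\uIf{$e$ is light for some agent of level $\lambda$}
 {let $r$ be the last such agent in the list \tcp*{Rule 1}}
\uElseIf{$e$ is light for some agent of level $\lambda+1$}
 {let $r$ be the last such agent in the list \tcp*{Rule 2}}
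\Else{let $r$ be the first agent in the list \tcp*{Rule 3}}
Add $e$ to $A_r$ and increase $\ell_r$ by one\;
Move $r$ to the first position of her new level under Rules 1 and 2, and to the last position of
her new level under Rule 3\;
\end{algorithm}

For $i\ne j$, define
\[
D(i,j)=h_i(A_i)-h_i(A_j),\qquad
\Phi(i,j)=\begin{cases}
1&\text{if $j$ precedes $i$ in the list,}\\
-1&\text{if $\ell_j=\ell_i+2$,}\\
0&\text{otherwise.}
\end{cases}
\]

\begin{lemma}\label{lem:level}
A round of the Level Procedure does not increase $D(i,j)-\Phi(i,j)$. This remains true if the
procedure is given arbitrary light/heavy labels for the agents other than $i$.
\end{lemma}

\begin{proof}
Nothing changes unless the recipient $r$ is $i$ or $j$.

Suppose that $r=i$. Her level rises and she does not move forward in the list, so $\Phi(i,j)$ does
not decrease. If $e$ is light for her, $D(i,j)$ is unchanged. Otherwise $D(i,j)$ increases by one,
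and Rule 3 was used. Then $\Phi(i,j)$ also increases by one: from $0$ to $1$ if
$\ell_j\in\{\lambda,\lambda+1\}$, and from $-1$ to $0$ if $\ell_j=\lambda+2$.

Suppose that $r=j$. Then $D(i,j)$ does not increase, and $\Phi(i,j)$ decreases by at most one. It
can decrease in only three situations.
\begin{itemize}
\item Under Rule 1 or 2, $i$ was behind $j$ on the same level.
\item Under Rule 2, $i$ has level $\lambda$.
\item Under Rule 3, $i$ has level $\lambda$ or $\lambda+1$.
\end{itemize}
In each of them, the choice of $r$ shows that $e$ is heavy for $i$. Hence $D(i,j)$ decreases by
one as well.
\end{proof}

\subsection{A Matching Algorithm}

\begin{theorem}\label{thm:two-ub}
For two agents with additive personalized bi-valued costs and known values, the deterministic
Window Algorithm described below guarantees $\frac{17}{11}$-MMS.
\end{theorem}

An agent gains a great deal of slack once she sees a heavy chore go to the other agent. From then
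on, the Level Procedure can place all further imbalance on her. The difficulty lies in the period
before this happens, when nearly all chores are light for both agents. The algorithm must divide
these so that it can answer any other chore at any time.

Throughout this part, we scale costs so that $a_1=a_2=1$, and $\{i,j\}=\{1,2\}$. Let
$x_i=c_i(A_i)$ and $y_i=c_i(A_j)$, and let $w_i$ be the largest cost for $i$ of an arrived chore.
Agent $i$ is \emph{satisfied} if $x_i\le\frac{17}{11}\MMS_i$. She is \emph{settled} if
\[
x_i\le\tfrac{17}{5}\,y_i\qquad\text{or}\qquad x_i-y_i\le w_i,
\]
and \emph{almost settled} if one of these inequalities holds with $y_i+1$ in place of $y_i$.

\begin{observation}\label{obs:settled}
A settled agent is satisfied. She is also settled at every later time at which $x_i-y_i$ does not
exceed its present value.
\end{observation}

\begin{proof}
The first inequality is equivalent to $x_i\le\frac{17}{11}\cdot\frac{x_i+y_i}{2}$. The second
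gives $x_i\le\frac{x_i+y_i}{2}+\frac{w_i}{2}\le\frac32\MMS_i$. The last claim holds because $y_i$
and $w_i$ never decrease.
\end{proof}

To \emph{protect} agent $i$ means to set the list to $(j,i)$ and the levels to $\ell_j=0$ and
$\ell_i=2$, regardless of the bundle sizes, and to run the Level Procedure on all later chores.
We call an allocation \emph{closable} if, for some naming $i,j$ of the agents,
\begin{enumerate}[label=(C\arabic*),leftmargin=3em]
\item $i$ is settled and $x_j+2b_j+2\le\frac{17}{5}y_j$, or
\item $i$ is satisfied and almost settled, and $x_j+3b_j+2\le\frac{17}{5}y_j$.
\end{enumerate}

\begin{lemma}\label{lem:close}
While $i$ is protected, $x_i-y_i$ never exceeds its starting value, and $x_j-y_j$ never exceeds
its starting value by more than $2b_j+2$. Consequently, from a closable allocation both agents
can be kept satisfied forever.
\end{lemma}

\begin{proof}
By~\eqref{eq:cost}, $x_i-y_i=|A_i|-|A_j|+(b_i-1)D(i,j)$, and symmetrically for $j$. At the start,
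$\ell_i-\ell_j=2$ and $\Phi(i,j)=1$ are as large as possible. Sizes change in step with levels, so
$|A_i|-|A_j|$ never exceeds its starting value. By Lemma~\ref{lem:level}, neither does $D(i,j)$.
In the same way, $|A_j|-|A_i|$ rises by at most $4$ and $D(j,i)$ by at most $2$. Thus $x_j-y_j$
rises by at most $4+2(b_j-1)=2b_j+2$.

Under (C1), we protect $i$. She stays settled by Observation~\ref{obs:settled}. Any later values
$x_j',y_j'$ satisfy $x_j'\le x_j+2b_j+2+(y_j'-y_j)\le\frac{17}{5}y_j'$, so $j$ stays settled too.
Under (C2), both agents are satisfied now. We give the next chore to $j$, after which (C1) holds.
\end{proof}

We next describe the allocations that are used before a closable one is reached. An agent is
\emph{loaded} if she holds a chore that is heavy for her.

\begin{definition}[Quiet Allocation]
An allocation with sizes $s_i=|A_i|\ge1$ is \emph{quiet} if, for each agent $i$,
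\begin{itemize}
\item $h_i(A_j)=0$ and $h_i(A_i)\le1$;
\item $s_i\le\frac52s_j$, and $s_i\le s_j+1$ if $i$ is loaded.
\end{itemize}
\end{definition}

Both agents are settled in a quiet allocation: an unloaded agent has $x_i\le\frac52y_i$, and a
loaded agent has $x_i-y_i=b_i+s_i-1-s_j\le b_i$.

For an integer $m\ge2$, define the \emph{window} $W_m$ as the open interval
$\big(\frac{12m-17}{5},\frac{11m}{6}\big)$. It is empty for $m\ge6$, and the other four windows
are pairwise disjoint:
\[
W_2=\big(\tfrac75,\tfrac{11}3\big),\quad W_3=\big(\tfrac{19}5,\tfrac{11}2\big),\quad
W_4=\big(\tfrac{31}5,\tfrac{22}3\big),\quad W_5=\big(\tfrac{43}5,\tfrac{55}6\big).
\]
Both endpoints of $W_6$ equal $11$, the heavy cost in Theorem~\ref{thm:two-lb}.

\begin{lemma}\label{lem:exit}
In a quiet allocation with sizes $s_1,s_2$, give agent $i$ a new chore that is heavy for $j$. Let
$p$ be the number of chores in her new bundle that are heavy for her. The result is closable if
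\begin{enumerate}[label=\textup{(E\arabic*)},leftmargin=3em]
\item $p=0$, or $p=1$ and $s_i\le s_j$.
\end{enumerate}
Suppose in addition that $j$ is unloaded or that
\begin{equation}\label{eq:helper}
3b_j+5s_j+5\le17s_i .
\end{equation}
Then the result is also closable in each of the following cases:
\begin{enumerate}[label=\textup{(E\arabic*)},leftmargin=3em,start=2]
\item $p=1$, $(s_i,s_j)=(m,m-1)$ and $b_i\notin W_m$;
\item $p=2$, $2\le s_i\le s_j$ and $5b_i\le17m-11(s_i-1)$, where
$m=\lfloor\frac{s_i+s_j}{2}\rfloor$.
\end{enumerate}
In case \textup{(E2)}, condition~\eqref{eq:helper} reads $b_j\le4m$.
\end{lemma}

\begin{proof}
We first check the conditions on $j$. After the assignment, $y_j=b_j+s_i$. Also, $x_j=s_j$ if $j$
is unloaded and $x_j=b_j+s_j-1$ if she is loaded. In both cases
\[
x_j+2b_j+2\le3b_j+\tfrac52s_i+1\le\tfrac{17}5(b_j+s_i),
\]
which is the inequality in (C1). For loaded $j$, the inequality in (C2) is
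exactly~\eqref{eq:helper}. For unloaded $j$, it reads $5s_j+10\le2b_j+17s_i$. This follows from
$s_j\le\frac52s_i$ and $b_j>1$, because $s_i\ge2$ in (E2) and (E3).

We now turn to agent $i$, for whom $y_i=s_j$.

\textbf{(E1).} If $p=0$, then $s_i<3s_j$ gives $x_i=s_i+1\le3s_j$. If $p=1$, then
$x_i-y_i=b_i+s_i-s_j\le b_i$. So $i$ is settled and (C1) holds.

\textbf{(E2).} Here $x_i=b_i+m$ and $x_i-(y_i+1)=b_i$, so $i$ is almost settled. If
$b_i\ge\frac{11m}{6}$, then $x_i\le\frac{17}{11}b_i$. If $b_i\le\frac{12m-17}{5}$, then
$x_i\le\frac{17}{5}y_i$. Either way she is satisfied, and (C2) holds.

\textbf{(E3).} Here $x_i=2b_i+s_i-1$, and the hypothesis says that $x_i\le\frac{17}{11}(b_i+m)$.
Since $b_i+m\le\frac{x_i+y_i+1}{2}$, we get $x_i\le\frac{17}{5}(y_i+1)$, so $i$ is almost settled.
If $b_i\le m$, then $x_i\le3s_j$ and she is settled. Suppose that $b_i>m$. She sees two heavy and
$s_i+s_j-1$ light chores. Every partition into two parts has a part with both heavy chores, or a
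part with one heavy chore and at least $m$ light ones. Hence $\MMS_i\ge b_i+m$. In both cases she
is satisfied, and (C2) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two-ub}]
Call a chore \emph{plain} if it is light for both agents and \emph{special} otherwise. We describe
the Window Algorithm together with its analysis. Once the allocation is closable, the algorithm
continues as in Lemma~\ref{lem:close}.

\paragraph{The first two chores.}
If $e_1$ is special, choose an agent for whom it is heavy and give it to the other agent. If it is
plain, give it to agent 1. Give $e_2$ to the agent with the empty bundle. Both agents are
satisfied in these two rounds.

Suppose that some agent $i$ now holds a chore $e$ that is heavy for $j$, and let $f$ be the chore
of $j$. Imagine that we had started to protect $i$ at the allocation $A_i=\{e\}$, $A_j=\emptyset$.
The Level Procedure would give its first chore to $j$, whatever that chore is. We may therefore
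treat $f$ as that chore and continue this run. Agent $i$ is settled at the start of the run and
remains so. For agent $j$, Lemma~\ref{lem:close} gives $x_j\le y_j+b_j+2$.
\begin{itemize}
\item If $|A_i|\ge2$, then $y_j\ge b_j+1$, so $x_j\le3y_j$.
\item If $|A_i|=1$, then $y_j=b_j$, and the levels show that $|A_j|\le4$. If $|A_j|\le3$, then
again $x_j\le3y_j$. If $|A_j|=4$, every partition has a part with at least three chores, and the
three cheapest chores cost $j$ at least $x_j-b_j$. Adding $x_j-b_j\le\MMS_j$ and
$x_j+b_j\le2\MMS_j$ gives $x_j\le\frac32\MMS_j$.
\end{itemize}
So both agents are always satisfied in this case.

Otherwise $e_1$ is plain, the allocation is quiet with sizes $(1,1)$, and agent 1 is unloaded. We
proceed according to the number of loaded agents.

\paragraph{No loaded agent.}
Give every plain chore to an agent with a smallest bundle, which keeps the allocation quiet. Give
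the first special chore to the agent for whom it is light, or to an agent with a smallest bundle
if it is heavy for both. Then (E1) applies.

\paragraph{One loaded agent.}
The loaded agent is agent 2. We assign plain chores so that the size pair $(s_1,s_2)$ follows a
route fixed in advance. By default, the route goes from $(m-1,m-1)$ to $(m,m)$ through $(m-1,m)$,
for $m=2,3,\dots$. There are two exceptions.
\begin{enumerate}[label=(\alph*)]
\item If $b_2\in W_q$ and $b_1\notin W_q$, the route passes through $(q,q-1)$ instead of
$(q-1,q)$.
\item If $b_1,b_2\in W_q$ with $q\in\{4,5\}$, the route goes from $(q-2,q-2)$ to $(q+1,q+1)$
through
\[
(q-1,q-2),\quad(q,q-2),\quad(q+1,q-2),\quad(q+1,q-1),\quad(q+1,q).
\]
\end{enumerate}
At most one exception applies, since the windows are disjoint. Every allocation on the route is
quiet; the most unequal size pair is $(5,2)$. Consider the first special chore after $e_2$.

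\textbf{Case 1: it is light for agent 1.} Give it to agent 1. Then $p=0$ and (E1) applies.

\textbf{Case 2: it is heavy for both agents.}
\begin{itemize}
\item If $s_1\le s_2$, give it to agent 1. Then (E1) applies.
\item If $(s_1,s_2)=(m,m-1)$, give it to agent 1. We have $m=q$ under (a) or $m=q\pm1$ under (b).
In both cases $b_1\notin W_m$ and $b_2<2q\le4m$, so (E2) applies.
\item Otherwise we are at one of the three middle pairs in (b). Give the chore to agent 2, so that
$p=2$ and $2\le s_2\le s_1$. The bound on $5b_2$ required in (E3) is $6q+16$ at $(q,q-2)$ and
$(q+1,q-2)$, and it is $6q+22$ at $(q+1,q-1)$. As $q\le5$, we have $5b_2<\frac{55q}{6}\le6q+16$.
Agent 1 is unloaded, so (E3) applies.
\end{itemize}

\textbf{Case 3: it is light for agent 2.} If $s_2\le s_1$, give it to agent 2 and apply (E1). If
$(s_1,s_2)=(m-1,m)$ and $b_2\notin W_m$, give it to agent 2 and apply (E2), as agent 1 is
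unloaded. By the choice of the route, the only other possibility is $(s_1,s_2)=(q-1,q)$ with
$b_1,b_2\in W_q$ and $q\in\{2,3\}$. Here we give the chore to agent 1. The result is a quiet
allocation with sizes $(q,q)$ in which both agents are loaded.

\paragraph{Two loaded agents.}
We have $b_1,b_2\in W_q$ with $q\in\{2,3\}$. Give every plain chore to an agent with a smallest
bundle. The sizes are at least $q$ and differ by at most one, so the allocation stays quiet.
Consider the next special chore.

If it is light for an agent $i$, give it to her. If $s_i\le s_j$, then (E1) applies. Otherwise
$m=s_i>q$, so $b_i\notin W_m$ and $b_j\le4m$, and (E2) applies.

If it is heavy for both agents, give it to an agent $i$ with a smallest bundle. In (E3) we then
have $m=s_i$, and $q\le3$ gives $5b_i<\frac{55q}{6}\le6q+11\le6s_i+11$, as required. Finally,
$b_j<2s_i$ and $s_i\ge2$ give $3b_j+5s_j+5\le11s_i+10\le17s_i$, which is~\eqref{eq:helper}. So
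(E3) applies.

In all cases the allocation is quiet until it becomes closable. Both agents are therefore
satisfied after every round.
\end{proof}

\section{Allocation of Chores to Any Number of Agents}

\subsection{The Impossibilities of Approximate MMS and EF1}

\begin{theorem}\label{thm:many-lb}
Let $\alpha<\frac{3+2\sqrt6}{5}$. For every sufficiently large $n$, there is an integer $b$ such
that no deterministic online algorithm guarantees $\alpha$-MMS for $n$ agents who all have the
known values $1$ and $b$. The same conclusion holds for $n=8$ and every $\alpha<\frac{104}{67}$.
\end{theorem}

\begin{proof}
Fix integers $u,v,J$ with $u+v=n$ and $1\le u\le J\le v$, and let $b$ be a positive multiple of
$n$. Consider an algorithm that guarantees $\alpha$-MMS with $\alpha<2$. During the first $n$
rounds, an agent's share equals the largest single cost she has seen. We release four groups of
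chores.

\textbf{Phase 1.} Release $v$ chores that are light for everyone. They must go to distinct agents.
Let $V$ be the set of these agents, and let $U=N\setminus V$.

\textbf{Phase 2.} Release $u$ chores that are light for $V$ and heavy for $U$. An agent of $V$ who
takes one, or an agent of $U$ who takes two, has ratio $2$. So each agent of $U$ takes exactly
one.

\textbf{Phase 3.} Release $v(b-1)$ chores that are light for everyone. Let $z_i$ be the cost of
agent $i$ for her bundle at the end of this phase. Then $\sum_i z_i=v+ub+v(b-1)=nb$.

\textbf{Phase 4.} Release $J$ chores that are heavy for everyone.

Put $M_i=b$ for $i\in U$ and $M_i=\frac{vb}{n}+1$ for $i\in V$. Put $g_0=0$ and
$g_t=\frac bn\max\{u,t\}$ for $t\ge1$. We claim that after $t$ chores of Phase 4, for
$0\le t\le J$,
\begin{equation}\label{eq:share}
\MMS_i\le M_i+g_t .
\end{equation}
An agent of $U$ sees $u+t\le n$ heavy and $vb$ light chores. An agent of $V$ sees $t$ heavy and
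$vb+u$ light chores. In both cases $M_i+g_t$ is an integer, it is at least a $\frac1n$ fraction of
her total cost, and it is at least $b$ if she sees a heavy chore. We can therefore put her heavy
chores into distinct parts and add the unit chores without exceeding $M_i+g_t$. This
proves~\eqref{eq:share}.

Let $R_i\subseteq\{1,\dots,J\}$ index the chores of Phase 4 that go to agent $i$. Apply the
guarantee just after she receives the last of them, or at the end of Phase 3 if $R_i$ is empty.
By~\eqref{eq:share},
\[
z_i+b|R_i|\le\alpha\Big(M_i+\sum_{t\in R_i}g_t\Big).
\]
Summing over all agents and multiplying by $n/b$, we obtain
\[
\alpha\ \ge\ \frac{n(n+J)}{un+v^2+\sum_{t=1}^{J}\max\{u,t\}+vn/b}.
\]
The term $vn/b$ can be made arbitrarily small. For $(n,u,J)=(8,3,5)$, the bound tends to
$\frac{104}{67}$ as $b$ grows. For large $n$, take $u=\lfloor n/3\rfloor$, $b=n^2$ and
$J=\lfloor\xi n\rfloor$, where $\xi=\sqrt{8/3}-1\in(\frac13,\frac23)$. The sum in the denominator
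is $\frac{u^2+J^2}{2}+O(n)$. Since $\xi^2+2\xi=\frac53$, the bound tends to
\[
\frac{1+\xi}{\frac56+\frac{\xi^2}{2}}=\frac1\xi=\frac{3+2\sqrt6}{5}.\qedhere
\]
\end{proof}

For EF1, the two-agent instance of~\cite{WW} extends to every $n$.

\begin{proposition}\label{prop:ef1-lb}
For every $n\ge2$ and $\alpha<2$, no deterministic online algorithm guarantees $\alpha$-EF1, even
if all agents have the same two known values.
\end{proposition}

\begin{proof}
Use the values $1$ and $b\ge3$, where $2b>\alpha(b+1)$. The first $n$ chores must go to distinct
agents, since otherwise one agent holds two chores while another holds none. Release a chore that
is light for everyone, and call its recipient agent 1. Call a chore \emph{mixed} if it is light
for agent 1 and heavy for all others. Release $n-1$ mixed chores, which go to the other agents.
Then release a chore that is heavy for everyone. Agent 1 must take it, since any other recipient
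would compare $b$ with $1$ after removing one chore.

Release $n-1$ further mixed chores. When each of them arrives, some other agent still holds a
single chore, so agent 1 would compare $2$ with $1$ if she took it. Any other agent who takes a
third chore compares $2b$ with $c_j(A_1)=b+1$. Hence every agent $j\ne1$ ends with two mixed
chores. Finally, release a chore that is heavy for everyone. If agent 1 takes it, she compares
$b+1$ with $2$. Any other recipient compares $2b$ with $b+1$. Both outcomes violate $\alpha$-EF1.
\end{proof}

\subsection{Known Cost Values}

The \emph{Level Algorithm} gives each of the first $n$ chores to an agent with an empty bundle,
choosing one for whom the chore is light whenever possible. It then sets all levels to $1$. The
list starts with the agents who received a light chore, followed by the remaining agents in the
reverse of the order in which they were served. All later chores are assigned by the Level
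Procedure.

\begin{theorem}\label{thm:many-ub}
For any number of agents with additive personalized bi-valued costs and known values, the Level
Algorithm guarantees $2$-EF1 and $2$-MMS simultaneously.
\end{theorem}

Both guarantees follow from two counting conditions.

\begin{lemma}\label{lem:count}
Suppose that $A_i\neq\emptyset$, and that $|A_i|\le|A_j|+2$ and $D(i,j)\le1$ for all $j\ne i$. Let
$e$ be a costliest chore for $i$ in $A_i$. Then $c_i(A_i\setminus\{e\})\le c_i(A_j)+a_i$ for all
$j$, and $c_i(A_i)\le2\MMS_i$.
\end{lemma}

\begin{proof}
The set $A_i\setminus\{e\}$ has at most $|A_j|+1$ chores, of which at most $h_i(A_j)$ are heavy
for $i$. The first claim follows from~\eqref{eq:cost}.

Let $k$ be the current round, $K=\lceil k/n\rceil$ and $p=h_i(A_i)$. Summing the hypotheses over
$j\ne i$ gives $|A_i|<\frac kn+2$ and $p<\frac{h_i(T^k)}{n}+1$. Hence $|A_i|\le K+1$ and
$p\le\lceil h_i(T^k)/n\rceil$. If $p=0$, then $c_i(A_i)\le2Ka_i$. If $p\ge1$, agent $i$ holds at
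most $K$ light chores, so $c_i(A_i)\le pb_i+Ka_i$. By~\eqref{eq:mms}, both bounds are at most
$2\MMS_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many-ub}]
During the first $n$ rounds, every bundle has at most one chore, so the allocation is EF1 and MMS.
We claim that $D(i,j)\le\Phi(i,j)$ after round $n$. If $j$ precedes $i$, then
$D(i,j)\le1=\Phi(i,j)$. Suppose that $i$ precedes $j$, so that $\Phi(i,j)=0$. If $i$ received a
light chore, then $D(i,j)\le0$. Otherwise both agents received heavy chores, and $j$ was served
while $A_i$ was empty. The chore of $j$ is then heavy for $i$ too, so $D(i,j)=0$.

By Lemma~\ref{lem:level}, $D(i,j)\le1$ in all later rounds. Levels equal bundle sizes, so sizes
differ by at most $2$, and Lemma~\ref{lem:count} applies. It gives $2$-MMS directly. Every bundle
is nonempty, so $c_i(A_j)+a_i\le2c_i(A_j)$, which gives $2$-EF1.
\end{proof}

\subsection{Unknown Cost Values}\label{sec:unknown}

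Now the algorithm cannot tell whether a chore is light for an agent until it has seen two
different costs for her. Until then, we call her \emph{undetermined}; the cost of the current
chore counts as seen. We run the Level Procedure from the first round, with all levels $0$ and an
arbitrary list. For a determined agent, we use the true label. For an undetermined agent, we label
the chore light, except that we label it heavy if she already holds a chore and some bundle is
still empty.

\begin{theorem}\label{thm:unknown-ub}
For any number of agents with additive personalized bi-valued costs and unknown values, this
deterministic algorithm guarantees $2$-MMS.
\end{theorem}

\begin{proof}
Levels equal bundle sizes, so $|A_i|\le\lceil k/n\rceil+1\le2\lceil k/n\rceil$ after every round
$k$. This proves the guarantee for undetermined agents. Fix an agent $i$ who is undetermined
exactly in rounds $1,\dots,k_0$.

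In these rounds, her label is light whenever she is on the lowest level. Rule 2 is not used at
such times, so nobody rises two levels above her. Thus $\Phi(i,j)\ge0$ for all $j$ after round
$k_0$. Moreover, in these rounds she does not receive a second chore while a bundle is empty. So
if $k_0\le n$, then $|A_i|\le1$ after round $k_0$.

Consider the allocation after round $k_0$, with $D$ computed from the true costs. If the first
$k_0$ chores are light for $i$, then $D(i,j)=0\le\Phi(i,j)$. If they are heavy, then
$D(i,j)=\ell_i-\ell_j$. This is at most $\Phi(i,j)$ unless $\ell_i=\ell_j+2$, in which case it
equals $\Phi(i,j)+1$. From the next round on her labels are correct, so Lemma~\ref{lem:level}
applies to her.

If $D(i,j)\le\Phi(i,j)$ for all $j$ after round $k_0$, then $D(i,j)\le1$ from then on, and
Lemma~\ref{lem:count} gives the guarantee. Otherwise $k_0>n$ and the first $k_0$ chores are heavy
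for $i$, so $\MMS_i\ge2b_i$ from then on. In this case we still have $D(i,j)\le2$ and
$|A_i|-|A_j|\le2$, so $c_i(A_i)\le c_i(A_j)+2b_i$ by~\eqref{eq:cost}. Averaging over $j$ gives
$c_i(A_i)\le\frac{c_i(T^k)}{n}+2b_i\le2\MMS_i$.
\end{proof}

\begin{proposition}\label{prop:unknown-lb}
For $n\ge12$ agents with additive personalized bi-valued costs and unknown values, no
deterministic online algorithm guarantees $\alpha$-MMS with $\alpha<\frac53$.
\end{proposition}

\begin{proof}
Let $k=\lceil\frac{3(n+1)}{2}\rceil$. Since $n\ge12$, we have $k\le\frac{5n}{3}$. Release chores
of cost $3$ for everyone, until some agent holds three of them or $k$ chores have arrived.

\textbf{Case 1: some agent $z$ holds three chores.} Release $n$ chores of cost $1$ for $z$ and
cost $30$ for everyone else. For $z$, the total cost is at most $3k+n\le6n$. Pairing the chores of
cost $3$ and filling up with unit chores shows that $\MMS_z\le6$. If she takes a new chore, her
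ratio is at least $\frac{10}{6}$. Otherwise another agent takes two of them. That agent's share is
at most $30+6$, so her ratio is at least $\frac{60}{36}$.

\textbf{Case 2: everyone holds at most two of the $k$ chores.} Then at most $2n-k$ agents hold
fewer than two. Release $2n-k+1$ chores of cost $9$ for everyone. Each can form a part on its own,
and the earlier chores fit three to a part into the other $k-n-1$ parts, because $2k\ge3n+3$. So
all shares equal $9$. Either an agent takes two new chores, or an agent with two earlier chores
takes one. Her ratio is at least $\frac{15}{9}$.

In both cases each agent sees at most two values, and some ratio is at least $\frac53$.
\end{proof}

\section{Conclusion and Future Work}

For deterministic online allocation of bi-valued chores with known values, we have determined the
optimal MMS ratio for two agents, $\frac{17}{11}$, and the optimal EF1 factor for every number of
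agents, $2$. For many agents, the optimal MMS ratio lies between $\frac{3+2\sqrt6}{5}-o(1)$ and
$2$ with known values, and between $\frac53$ and $2$ with unknown values. The main open question
is whether some constant below $2$ is achievable for all $n$. We also do not know whether one
two-agent algorithm can guarantee both $\frac{17}{11}$-MMS and $2$-EF1.

\end{document}
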